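# Marginal Analysis of Count Time Series when Missingness Depends on the Missing Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic statistics for incomplete count time series have been derived for gaps that are independent of the counts. We allow each count, in addition, to be lost with a probability that is an unknown function of its own value, these losses being conditionally independent. Removing the resulting bias is a severely ill-posed problem. Nevertheless, a single ridge regression, which models neither the dynamics nor the unknown function, yields $\sqrt T$-normal estimators under exponential mixing, tail and positivity conditions. This holds for the factorial moments, and hence for the dispersion and skewness indices, of positively correlated thinning-type processes. For serially dependent INAR(1) processes with Poisson-type tails and binomial AR(1) processes, it holds for the whole marginal distribution in total variation. If the observation probabilities are bounded away from zero, a second estimator attains the minimax rate, up to logarithms, around every reversible chain with an absolute spectral gap and an exponential moment. For the negative binomial autoregression, we determine the exponent of this rate, and the exact autocorrelation below which the exponent for the zero probability is less than $1/2$.

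## 1 Introduction

A count time series $X_1,\ldots,X_T$ takes its values in $\mathbb N_0=\{0,1,\ldots\}$. The standard model for unbounded counts is the INAR(1) recursion of McKenzie (1985),
$$X_t=\rho\circ X_{t-1}+\epsilon_t ,$$
where $\rho\circ X$ is $\mathrm{Bin}(X,\rho)$ given $X$, and the innovations are i.i.d. Poisson innovations give the Poi-INAR(1) process, whose marginal distribution is Poisson. Its counterpart on $\{0,\ldots,n\}$ is the binomial AR(1), or BAR(1), process. Whether such a model fits is commonly judged from the marginal distribution, through indices of dispersion and skewness and the frequency of zeros; see Weiß (2018).

Nik (2024) derived the asymptotics of the dispersion and skewness indices for incomplete series, using the amplitude modulation of Parzen (1963). The gaps are assumed there to be independent of the counts, and other types of missingness are left as an open problem. The restriction matters. If a count equal to $x$ is recorded with probability proportional to $p(x)$, then amplitude modulation estimates the distribution proportional to $\pi(x)p(x)$ instead of the marginal distribution $\pi$. Without knowledge of $p$, its indices say nothing about $\pi$.

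For independent counts, this cannot be repaired. Under serial dependence, however, the neighbours of a gap carry information about the lost value. Using other outcomes in this way goes back to Brown (1990). Identification through a complete instrument, or shadow variable, is due to d'Haultfœuille (2010), and Y. Li et al. (2023) developed it for self-censored vectors; see also Wang et al. (2026). For i.i.d. samples, $\sqrt T$-inference on a single functional is tied to the solvability of a dual equation (Severini and Tripathi, 2012). It has been obtained under rate or complexity conditions on the nuisance estimators (W. Li et al., 2023; Bennett et al., 2022). We borrow both the instrumental equation and the dual equation from this literature.

These results leave open what can be learned from one count series. For the Poi-INAR(1) process, conditioning on a neighbour is an operator with singular values $\rho^k$. For continuous data, such severe ill-posedness typically leads to logarithmic rates (Chen and Reiss, 2011). We show that counts behave differently.

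* For complete, exponentially mixing processes, a ridge estimator with penalty $1/T$ is $\sqrt T$-normal whenever the dual equation is solvable, subject to growth and moment conditions (Theorem 3.2). No rate of ill-posedness and no smoothness of $p$ are assumed. The result covers the entire marginal distribution of a Poi-INAR(1) process, for every $\rho>0$.
* Around reversible chains with an absolute spectral gap and an exponential moment, the minimax rate is given, up to logarithms, by a modulus of continuity. One estimator attains it for all such chains (Theorem 5.1).
* For the negative binomial autoregression, the exponent of this rate is half a harmonic measure, and it has an explicit phase transition (Theorem 6.1).

Describing rates by a modulus follows Donoho and Liu (1991). Evaluating the modulus by complex analysis is inspired by Polyanskiy et al. (2017).

Section 2 collects the required properties of count models. Section 3 introduces the missingness mechanism and the central limit theorem (CLT), which Section 4 applies to the diagnostic indices. Sections 5 and 6 treat optimal rates, and Section 7 concludes. The longer proofs are in the Appendix.

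## 2 On thinning-type count models

Throughout, $(X_t)$ is stationary, $X_0$ is not constant, and $\pi$ is its probability mass function. The letters $c,C$ denote positive constants. We call $(X_t)$ of *thinning type* if
$$\mathbb E[s^{X_1}\mid X_0=x]=\varphi(s)^xG(s)\tag{2.1}$$
for probability generating functions (pgf) $\varphi$ and $G$, and we put $\rho=\varphi'(1)$. This includes the INAR(1) model with any innovations, where $\varphi(s)=1-\rho+\rho s$, models with negative binomial thinning, and the Poisson INARCH(1) model. The Markov property is not required. For instance, (2.1) holds with linear $\varphi$ whenever $(X_0,X_1)$ is bivariate Poisson, as in Poisson INMA models.

Fix a finite set of lags $I\subset\mathbb Z\setminus\{0\}$ with $1\in I$, and let $Y_t=(X_{t+i})_{i\in I}$ be the vector of neighbours. Fix also a weight $\omega:\mathbb N_0\to[1,\infty)$, and write $\omega(y)=\prod_i\omega(y_i)$.

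**Definition 2.1.**

(i) A function $f$ is *moderate* if $|f|\le C_\varepsilon\,\omega^\varepsilon$ for every $\varepsilon>0$.

(ii) The weight is *admissible* if $x\mapsto x$ is moderate and $\mathbb E[\omega(X_0)^k]<\infty$ for all $k$.

(iii) The process is *complete* if $|\delta|\le C\omega$ and $\mathbb E[\delta(X_0)\mid Y_0]=0$ imply $\delta(X_0)=0$ almost surely.

(iv) A *bridge* for $g$ is a moderate function $h$ with $\mathbb E[h(Y_0)\mid X_0]=g(X_0)$.

Two weights suffice for our applications. The weight $\omega_1(x)=e^{\sqrt x}$ makes polynomials moderate, and it is admissible if $X_0$ has an exponential moment. The weight $\omega_2(x)=(\log(x+e))^x$ makes exponential functions moderate. It is admissible under *Poisson-type tails*, by which we mean $\mathbb P(X_0\ge x)\le Cx^{-cx}$. Let $\mathbf e_x$ be the $x$th unit vector of $\ell^2$.

**Proposition 2.2.** *Let $\omega$ be admissible.*

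*(i) A thinning-type process with $\rho>0$ is complete, and every polynomial has a bridge.*

*(ii) If, in addition, $\varphi(s)=1-\rho+\rho s$ and $\omega=\omega_2$, then $g(x)=(1+x)\mathbf e_x$ has a bridge.*

*(iii) If the range is finite and the matrix $\mathbb P(X_1=x'\mid X_0=x)$ is invertible, then the process is complete and every function has a bridge.*

**Proof:** See Appendix A.1. ∎

The BAR(1) transition matrix has eigenvalues $1,\rho,\ldots,\rho^n$, so (iii) applies if $\rho\ne0$.

## 3 Count time series with value-dependent missingness

Let $O_t=1$ if $X_t$ is recorded, and $O_t=0$ otherwise. We assume that
$$O_t=M_t\cdot\mathbf 1\{\xi_t\le p(X_t)\}.\tag{3.1}$$
Here, $(M_t)$ is a stationary binary process, the $\xi_t$ are i.i.d. uniform on $(0,1)$, and $(X_t)$, $(M_t)$, $(\xi_t)$ are independent. The function $p:\mathbb N_0\to(0,1]$ and the law of $(M_t)$ are unknown. The case $p\equiv1$ is the setting of Nik (2024). Put
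$$\tau=\mathbb E[M_0],\qquad \tau_I=\mathbb E\Big[\prod_{i\in I}M_i\Big],\qquad \tau_I^0=\mathbb E\Big[M_0\prod_{i\in I}M_i\Big].$$
Our standing assumption is:

**(A)** $(X_t)$ and $(M_t)$ are $\alpha$-mixing at an exponential rate, and $\tau_I^0>0$.

Let $B_t=\prod_{i\in I}O_{t+i}$ indicate that the neighbours are recorded. The data reveal the probabilities
$$\nu(x)=\mathbb P(O_0=1,X_0=x),\qquad \chi(y)=\mathbb P(B_0=1,Y_0=y),$$
$$F(y,x)=\mathbb P(B_0=O_0=1,\ Y_0=y,\ X_0=x).$$
We write $\hat\nu,\hat\chi,\hat F$ for the relative frequencies over $t=1,\ldots,T$, taking the record to extend $\max_{i\in I}|i|$ steps beyond both ends. Define
$$w_0(x)=\frac{\tau_I}{\tau_I^0\,p(x)}\ge1,\qquad e(y)=\tau_I\prod_{i\in I}p(y_i),\qquad k_0=\frac{\tau\tau_I}{\tau_I^0}.$$

**Lemma 3.1.** *If $w=w_0(1+\delta)$ with $\mathbb E|\delta(X_0)|<\infty$, then*
$$(Fw-\chi)(y)=e(y)\,\mathbb E[\delta(X_0);\,Y_0=y],\qquad \nu(x)w(x)=k_0\,\pi(x)(1+\delta(x)).$$

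**Proof:** By (3.1), we have $F(y,x)w_0(x)=e(y)\mathbb P(Y_0=y,X_0=x)$, $\chi(y)=e(y)\mathbb P(Y_0=y)$ and $\nu=\tau\pi p$. ∎

So $w_0$ solves $Fw=\chi$, and weighting by $w_0$ restores $\pi$. Let $\hat w$ minimize
$$\sum_y\omega(y)^2\,(\hat Fw-\hat\chi)(y)^2+\frac1T\sum_x\frac{w(x)^2}{\omega(x)^2},\tag{3.2}$$
and put
$$\hat k=\sum_x\hat\nu(x)\hat w(x),\qquad \hat\pi(x)=\hat\nu(x)\hat w(x)/\hat k .$$
Only values that occur in the data enter the first sum of (3.2), so this is a finite ridge regression.

**Theorem 3.2.** *Assume (3.1) and (A). Let $\omega$ be admissible, $1/p$ moderate, and $(X_t)$ complete. Let $g$ be a moderate function with values in a separable Hilbert space $\mathcal H$, and suppose that $g$ has a bridge. Put $\theta=\mathbb E[g(X_0)]$ and $\hat\theta=\sum_xg(x)\hat\pi(x)$. Then*
$$\sqrt T(\hat\theta-\theta)=\frac1{\sqrt T}\sum_{t=1}^T\psi_t+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\Sigma),$$
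*where $\Sigma=\sum_{j\in\mathbb Z}\mathrm{Cov}[\psi_0,\psi_j]$ and*
$$\psi_t=\frac{O_t\,(g(X_t)-\theta)}{\tau\,p(X_t)}-B_t\,H(Y_t)\big(O_tw_0(X_t)-1\big).\tag{3.3}$$
*Here, $H$ is the solution of $\mathbb E[e(Y_0)H(Y_0)\mid X_0]=g(X_0)-\theta$ with the smallest value of $\sum_y|H(y)|^2/\omega(y)^2$.*

**Proof:** See Appendix A.2. ∎

The covariance can be estimated through the transposed regression. Let $\hat H$ minimize
$$\sum_x\omega(x)^2\Big|\sum_yH(y)\hat F(y,x)-\frac{\hat\nu(x)(g(x)-\hat\theta)}{\hat k}\Big|^2+\frac1T\sum_y\frac{|H(y)|^2}{\omega(y)^2}.$$
Define $\hat\psi_t$ by (3.3), with $\hat w/\hat k$, $\hat\theta$, $\hat H$, $\hat w$ in place of $1/(\tau p)$, $\theta$, $H$, $w_0$. Let $\hat\Sigma$ be the sum of the sample autocovariances of $(\hat\psi_t)$ over the lags $|j|\le\log^2T$.

**Proposition 3.3.** *If $\mathcal H=\mathbb R^m$ in Theorem 3.2, then $\hat\Sigma\to\Sigma$ in probability.*

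**Proof:** See Appendix A.2. ∎

**Corollary 3.4.** *Assume (3.1), (A), $\omega=\omega_2$, and $p(x)\ge c^{1+x}$ for some $c>0$. Suppose that either*

*(a) (2.1) holds with $\varphi(s)=1-\rho+\rho s$ and $\rho>0$, and the tails are of Poisson type, or*

*(b) $(X_t)$ is as in Proposition 2.2 (iii).*

*Then $\sqrt T(\hat\pi-\pi)$ converges in distribution in $\ell^1$ to a centred Gaussian sequence. In particular,*
$$\sum_x|\hat\pi(x)-\pi(x)|=O_P(T^{-1/2}).$$

**Proof:** Apply Theorem 3.2 to $g(x)=(1+x)\mathbf e_x$, using Proposition 2.2. The map $(a_x)\mapsto(a_x/(1+x))$ is continuous from $\ell^2$ to $\ell^1$. ∎

The condition on $p$ admits logistic missingness of any slope, as well as arbitrarily irregular functions.

## 4 Indices of dispersion and skewness

Let $x_{(k)}=x(x-1)\cdots(x-k+1)$ and $\mu_{(k)}=\mathbb E[(X_0)_{(k)}]$, with $\mu=\mu_{(1)}$. The indices studied by Nik (2024) are
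$$I^{\rm Poi}=\frac{\mu_{(2)}}\mu-\mu+1,\qquad I^{\rm Bin}=\frac{\mu_{(2)}+\mu-\mu^2}{\mu(1-\mu/n)},\qquad I_{\rm Skew}=\frac{\mu_{(3)}}{\mu_{(2)}\,\mu}.$$
We estimate them by inserting $\hat\mu_{(k)}=\sum_xx_{(k)}\hat\pi(x)$.

**Corollary 4.1.** *Assume (3.1) and (A). Let $\omega$ be admissible and $1/p$ moderate. Let $(X_t)$ be of thinning type with $\rho>0$, or as in Proposition 2.2 (iii). Then $(\hat\mu_{(1)},\ldots,\hat\mu_{(m)})$ is $\sqrt T$-normal for every $m$. If an index $\mathcal I$ is continuously differentiable near the true moments, with gradient $d$ and $d^\top\Sigma d>0$, then*
$$\sqrt T\,(\hat{\mathcal I}-\mathcal I)\big/\big(\hat d^\top\hat\Sigma\hat d\big)^{1/2}\ \xrightarrow{d}\ \mathcal N(0,1).$$

**Proof:** Combine Proposition 2.2, Theorem 3.2 and Proposition 3.3 with the Delta method. ∎

This yields dispersion and skewness tests that have the correct asymptotic level for each such $p$. They are consistent against every alternative in the corollary whose index differs from the null value.

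The next result shows what the protection costs if the gaps were in fact independent of the counts.

**Corollary 4.2.** *Let $(X_t)$ be a Poi-INAR(1) or BAR(1) process with $\rho\neq0$, let $\omega$ be admissible, and let $I=\{1\}$. Let $p\equiv1$, and let $(M_t)$ be a Markov chain with autocorrelation $r\in[0,1)$. With $\tau_+=\tau+(1-\tau)r$, put*
$$\kappa(k)=\frac1\tau\,\frac{1+r\rho^k}{1-r\rho^k}+\frac{2(1-r)\rho^k}{(1-r\rho^k)(1-\rho^k)},$$
$$\kappa^*(k)=\kappa(k)+\frac{1-\tau_+}{\tau}\Big(\frac1{\tau_+\rho^{2k}}-\frac2{1-r\rho^k}\Big).$$
*In the Poisson case, the limiting variances for $\hat I^{\rm Poi}$ and $\hat I_{\rm Skew}$ are $2\kappa^*(2)$ and $(8\mu\,\kappa^*(2)+6\kappa^*(3))/\mu^3$. In the binomial case, the limiting variance for $\hat I^{\rm Bin}$ is $2(1-1/n)\kappa^*(2)$.*

**Proof:** See Appendix A.3. ∎

These are the formulas of Nik (2024), with $\kappa^*$ in place of $\kappa$. The cost is substantial under weak dependence: for $(\rho,\tau,r)=(0.5,0.8,0)$, we get $\kappa(2)=1.92$ and $\kappa^*(2)=6.42$. It can vanish under strong dependence. The values $(0.8285,0.8898,0.8765)$ reported there for the cloud coverage data give $\kappa(2)=5.88$ and $\kappa^*(2)=5.83$.

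## 5 Optimal rates of convergence

If the tails are heavier than Poisson-type, individual probabilities need not have a bridge. To find the best possible rate, we now take $I=\{-1,1\}$. For a set $D$ with $\pi(D)>0$, write $|a|_D=\sum_{x\in D}|a(x)|$, and define
$$\Omega_D(\varepsilon)=\sup\Big\{|\pi\delta|_D:\ |\delta|\le1,\ \big\|\mathbb E[\delta(X_0)\mid X_{-1},X_1]\big\|_2\le\varepsilon\Big\}.$$
Constant functions show that $\Omega_D(\varepsilon)\ge\pi(D)\varepsilon$ for $\varepsilon\le1$. Let $\tilde w$ minimize
$$\sum_y\frac{(\hat Fw-\hat\chi)(y)^2}{\hat\chi(y)+1/T}\qquad\text{subject to }1\le w\le\log T,\tag{5.1}$$
and let $\tilde\pi$ be the distribution proportional to $\hat\nu\tilde w$.

For a reversible chain with transition matrix $P$, a fixed law of $(M_t)$, and $p_0\in(0,1)$, let $\mathcal M(P)$ be the following family of models. The function $p$ is arbitrary with $p\ge p_0$. The counts form a stationary Markov chain with
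$$\mathbb P(X_0=x,X_1=x')\ \propto\ u(x)u(x')\,\pi(x)P(x,x'),\qquad \tfrac12\le u\le\tfrac32 .$$
We denote the marginal distribution of such a model by $\pi_u$.

**Theorem 5.1.** *Assume (3.1) and (A), and let $X_0$ have an exponential moment.*

*(i) If $\inf p>0$, there is a constant $C$ such that, with probability tending to one,*
$$|\tilde\pi-\pi|_D\le(\log T)^C\,\Omega_D(T^{-1/2}).$$

*(ii) Let $(X_t)$ be a reversible Markov chain with an absolute spectral gap, that is, $P$ has norm less than one on the centred functions in $L^2(\pi)$. Then the bound in (i) holds for $|\tilde\pi-\pi_u|_D$ uniformly over $\mathcal M(P)$, with the modulus $\Omega_D$ of $P$. Conversely, there is $c>0$ such that, for all large $T$ and every estimator $\check\pi$,*
$$\sup_{\mathcal M(P)}\mathbb P\Big(|\check\pi-\pi_u|_D\ge c\,\Omega_D(T^{-1/2})\Big)\ge\tfrac14 .$$

**Proof:** See Appendix A.4. ∎

The lower bound uses only two models, one of which is $P$ itself with constant $p$. It also applies to estimators that know $P$, whereas $\tilde\pi$ does not use $P$.

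## 6 Negative binomial autoregression

For $q,\rho\in(0,1)$ and $N>0$, consider the Markov chain of Al-Osh and Aly (1992), given by (2.1) with
$$\varphi(s)=\frac{1-\rho+(\rho-q)s}{1-q\rho-q(1-\rho)s},\qquad G(s)=\Big(\frac{1-q}{1-q\rho-q(1-\rho)s}\Big)^N.\tag{6.1}$$
Its marginal pgf is $\Pi(s)=((1-q)/(1-qs))^N$, so $I^{\rm Poi}=1/(1-q)$. The joint pgf $\Pi(u\varphi(v))G(v)$ of $(X_0,X_1)$ is symmetric, so the chain is reversible. Since $P$ maps $x^k$ to a polynomial with leading term $\rho^kx^k$, the orthogonal polynomials of $\pi$ form an eigenbasis with eigenvalues $\rho^k$. Hence Theorem 5.1 (ii) applies.

Let $s_*>1$ be the pole of $\varphi$, and define
$$E=\{(U,V)\in[0,s_*)^2:\ \varphi(U)\varphi(V)\le1/q\},$$
$$K=\{\varphi(u)\varphi(v):\ u,v\in\mathbb C,\ (|u|^2,|v|^2)\in E\}.$$
On $[0,s_*)$, the function $\varphi$ increases from $\varphi(0)>0$ to infinity. So $E$ is compact and star-shaped, and $K$ is compact and connected. Since $|\varphi(u)|^2\le\varphi(|u|^2)$, the set $K$ lies in $\{|z|\le q^{-1/2}\}$.

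Let $\bar K$ be $K$ with its holes filled. The ring $\{|z|<1/q\}\setminus\bar K$ has a conformal map $\Phi$ onto an annulus $\{r_0<|\zeta|<1\}$ that matches the outer boundaries. The harmonic measure of $\bar K$ is
$$\eta(z)=\frac{\log|\Phi(z)|}{\log r_0}\in(0,1)\ \text{ on the ring},\qquad \eta(z)=1\ \text{ on }\bar K.$$

**Theorem 6.1.** *For the chain (6.1), put $\eta_*=\min_{|z|=1}\eta(z)$. Then, as $\varepsilon\to0$,*
$$\Omega_{\{0\}}(\varepsilon)=\varepsilon^{\eta(0)+o(1)},\qquad \Omega_{\mathbb N_0}(\varepsilon)=\varepsilon^{\eta_*+o(1)}.$$
*Thus, under (A), the minimax rates over $\mathcal M(P)$ are $T^{-\eta(0)/2+o(1)}$ for the zero probability and $T^{-\eta_*/2+o(1)}$ in total variation. Moreover, $\eta(0)=1$ if and only if*
$$\rho^2(1+q+q^2)\ \ge\ q\,(1+2\rho^3).\tag{6.2}$$

**Proof:** See Appendix A.5. ∎

The difference of the two sides of (6.2) increases in $\rho$ and changes sign between $q$ and $\sqrt q$. For $I^{\rm Poi}=2$, the critical autocorrelation is about $0.685$. Below it, the zero probability can only be estimated at a polynomially slower rate. By contrast, the CLT of Corollary 4.1 for dispersion and skewness holds at the chain (6.1) for every $\rho>0$.

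## 7 Conclusions

Under the mechanism (3.1) and the stated regularity conditions, serial dependence makes the marginal analysis of a count series possible although the dependence of missingness on the lost value is unknown. For thinning-type processes, moment-based diagnostics keep the rate $\sqrt T$. The full distribution keeps it under binomial thinning with Poisson-type tails, while negative binomial tails lead to a phase transition.

The CLT is pointwise in the model, and we claim no optimality for its variance. The choice of $\omega$ in finite samples and the behaviour as $\rho\to0$ remain to be studied. So do mechanisms in which the value-dependent losses are themselves serially dependent.

## A Proofs and auxiliary results

### A.1 Proof of Proposition 2.2

(i) Suppose that $\mathbb E[\delta(X_0)\mid Y_0]=0$. For $0<s<1$,
$$0=\mathbb E[\delta(X_0)s^{X_1}]=G(s)\sum_x\pi(x)\delta(x)\varphi(s)^x .$$
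Since $G(s)>0$ and $\varphi$ is strictly increasing, a power series with summable coefficients vanishes on a subinterval of $(0,1)$. Hence $\pi\delta=0$.

Differentiating (2.1) $k$ times at $s=1$ shows that $\mathbb E[(X_1)_{(k)}\mid X_0=x]$ is a polynomial with leading term $\rho^kx^k$. Solving this triangular system gives a polynomial bridge for each polynomial.

(ii) All exponential moments of $X_1$ are finite, so $G$ is entire. Put $s(z)=(z-1+\rho)/\rho$, and choose $R>1$ such that $G(s(z))\neq0$ on $|z|=R$. Define
$$h_j(b)=\frac{1+j}{2\pi i}\oint_{|z|=R}\frac{s(z)^b}{G(s(z))}\,\frac{dz}{z^{j+1}},\qquad j,b\in\mathbb N_0 .$$
By (2.1), $\mathbb E[s(z)^{X_1}\mid X_0=x]=z^xG(s(z))$. Therefore $\mathbb E[h_j(X_1)\mid X_0=x]=(1+j)\mathbf 1\{j=x\}$. Moreover, $|h_j(b)|\le(1+j)R^{-j}C^{1+b}$, so the $\ell^2$-valued function $h=(h_j)_j$ is moderate.

(iii) Both claims follow by inverting the matrix. ∎

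### A.2 Central limit theorem

**Lemma A.1.** *Under (A), let $Z_t$ be a fixed function of $(X_{t+i},O_{t+i})_{|i|\le j}$ with values in a separable Hilbert space and $\|Z_0\|_3<\infty$. Then its sample mean satisfies*
$$T\,\mathbb E|\bar Z-\mathbb EZ_0|^2\le C(1+j)\|Z_0\|_3^2,$$
*and $\sqrt T(\bar Z-\mathbb EZ_0)$ converges in distribution to a centred Gaussian element.*

**Proof:** The process $(X_t,O_t)$ is exponentially $\alpha$-mixing, being a function of three independent processes with this property. The bound follows by summing the inequality
$$|\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle|\le C\alpha^{1/3}\|Z\|_3\|Z'\|_3\tag{A.1}$$
of Dehling and Philipp (1982), where $\alpha$ is the mixing coefficient between $Z$ and $Z'$. Finite-dimensional projections satisfy the CLT of Ibragimov (1962), for which third moments and exponential mixing suffice. The remainders are uniformly small by the bound just proved. ∎

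#### A.2.1 Proof of Theorem 3.2

*Step 1: operators.* Let $S$ be the support of $\pi$. Define the operators $A:\ell^2(S)\to\ell^2(S^I)$ and $\Gamma:\ell^2(S)\to\mathcal H$, and the vectors $u,b$, by
$$A(y,x)=\omega(y)F(y,x)\omega(x),\qquad \Gamma(x)=\omega(x)\nu(x)\frac{g(x)-\theta}{k_0},\qquad u=\frac{w_0}\omega,\qquad b=\omega\chi .$$
Let $\hat A,\hat\Gamma,\hat b$ be obtained by inserting $\hat F,\hat\nu,\hat\chi$. They are sample means of variables whose Hilbert–Schmidt (HS) norms have all moments. By Lemma A.1, their errors, multiplied by $\sqrt T$, are tight in the HS norm.

Admissibility gives $\sum_x1/\omega(x)<\infty$, so a moderate function divided by $\omega$ is square summable. In particular, $u\in\ell^2$. By Lemma 3.1, $Au=b$, and completeness makes $A$ injective.

Let $V$ be the operator with columns $H(y)/\omega(y)$. The equation for $H$ is equivalent to $VA=\Gamma$, because
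$$\sum_yH(y)F(y,x)=\frac{\nu(x)}{k_0}\,\mathbb E[e(Y_0)H(Y_0)\mid X_0=x].$$
If $h$ is a bridge, then $(h-\theta)/e$ is a moderate solution, so an HS solution exists. The solution $V$ of least HS norm vanishes on the orthogonal complement of the range of $A$. Put
$$\Delta_b=\hat b-\hat Au,\qquad \Delta_\Gamma=\hat\Gamma-V\hat A .$$
Then $\sqrt T\Delta_b$ and $\sqrt T\Delta_\Gamma$ are tight.

*Step 2: the ridge filter.* The minimizer of (3.2) is $\hat w=\omega\hat u$, where
$$\hat u=R\hat b,\qquad R=(\hat A^*\hat A+T^{-1})^{-1}\hat A^* .$$
Let $J=\mathrm{Id}-R\hat A$ and $J'=\mathrm{Id}-\hat AR$. Both are self-adjoint with spectrum in $[0,1]$. The singular value decomposition of $\hat A$ gives
$$RR^*\le TJ,\qquad \|\hat AJ^{1/2}\|\le T^{-1/2},\qquad \|J'^{1/2}\hat A\|\le T^{-1/2}.\tag{A.2}$$
Hence, for each fixed $z$,
$$\|J^{1/2}A^*z\|\le\big(T^{-1/2}+\|\hat A-A\|\big)\|z\|=o_P(1).$$
The range of $A^*$ is dense because $A$ is injective. So $\|J^{1/2}a\|=o_P(1)$ for every fixed $a\in\ell^2(S)$. In the same way, $\|J'^{1/2}a\|=o_P(1)$ for every $a$ in the closure of the range of $A$.

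A tight sequence of HS operators is, with high probability, uniformly close to its restriction to one fixed finite-dimensional subspace. It follows that
$$\|J^{1/2}u\|=o_P(1),\qquad \|VJ'\|_{HS}=o_P(1),\qquad \|\Delta_\Gamma R\|_{HS}\le\|\sqrt T\Delta_\Gamma J^{1/2}\|_{HS}=o_P(1).\tag{A.3}$$
In particular,
$$\hat\Gamma R=V-VJ'+\Delta_\Gamma R=V+o_P(1).\tag{A.4}$$

*Step 3: expansion.* We have $\hat u=u-Ju+R\Delta_b$. By (A.2) and (A.3),
$$|\hat\Gamma Ju|\le|V\hat AJu|+|\Delta_\Gamma Ju|\le\big(T^{-1/2}\|V\|+\|\Delta_\Gamma\|\big)\|J^{1/2}u\|=o_P(T^{-1/2}).$$
Together with (A.4), this yields
$$\hat\Gamma\hat u=\hat\Gamma u+V\Delta_b+o_P(T^{-1/2})=\frac1T\sum_{t=1}^T\psi_t+o_P(T^{-1/2}).$$
Next, (A.2) gives $\|\hat u\|=O_P(1)$ and, for every fixed $a$,
$$|\langle a,\hat u-u\rangle|\le\|J^{1/2}a\|\big(\|u\|+\sqrt T\|\Delta_b\|\big)=o_P(1).\tag{A.5}$$
Thus $\hat k=\langle\omega\hat\nu,\hat u\rangle\to k_0$ in probability. Since $\hat\theta-\theta=(k_0/\hat k)\,\hat\Gamma\hat u$, Lemma A.1 completes the proof. ∎

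#### A.2.2 Proof of Proposition 3.3

The operator $\hat V$ with columns $\hat H(y)/\omega(y)$ is
$$\hat V=\frac{k_0}{\hat k}\,\hat\Gamma R+\frac{\theta-\hat\theta}{\hat k}\,\big\langle R^*(\omega\hat\nu),\,\cdot\,\big\rangle .$$
By (A.2), the second term has norm at most $O_P(1)\,\|J^{1/2}(\omega\hat\nu)\|=o_P(1)$. So (A.4) gives $\hat V\to V$ in norm.

Let $Z_t$ collect the $t$th summands of $\hat A$, $\hat b$, $\omega\hat\nu$ and $\omega\hat\nu g$. Then $\psi_t=\Lambda Z_t$ and $\hat\psi_t=\hat\Lambda Z_t$ for linear maps into $\mathbb R^m$. We have $\|\hat\Lambda\|=O_P(1)$. By (A.5) and the consistency of $\hat V,\hat\theta,\hat k$, we also have $\hat\Lambda z\to\Lambda z$ in probability for every fixed $z$.

By (A.1), the HS norms of $\mathrm{Cov}[Z_0,Z_j]$ decay exponentially, so their sum $\mathcal C$ is an HS operator. Apply Lemma A.1 to $Z_t\otimes Z_{t+j}$ for $|j|\le\log^2T$. It shows that the truncated sample version $\hat{\mathcal C}$ converges to $\mathcal C$ in norm. Approximating $\mathcal C$ by operators of finite rank gives $\hat\Sigma=\hat\Lambda\hat{\mathcal C}\hat\Lambda^*\to\Lambda\mathcal C\Lambda^*=\Sigma$. ∎

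### A.3 Proof of Corollary 4.2

Both chains are reversible, and the orthonormal polynomials $f_k$ of $\pi$ are eigenfunctions with eigenvalues $\lambda=\rho^k$. By reversibility and completeness, the equation for $H$ has a unique solution. For $g=f_k$ with $k\ge1$, it is $H=f_k/(\tau\lambda)$. Also, $w_0=1/\tau_+$. Shifting the second term of (3.3) by one step replaces $\psi_t$ with $a_tf_k(X_t)$, where
$$a_t=\frac{O_t}\tau-\frac{b_t}\lambda,\qquad b_t=\frac{O_t}\tau\Big(\frac{O_{t-1}}{\tau_+}-1\Big).$$
For the binary Markov chain $(O_t)$, we have $\mathbb E[b_0\mid O_0,O_1,\ldots]=0$, and
$$\mathbb E[b_0^2]=\frac{1-\tau_+}{\tau\tau_+},\qquad \mathbb E[b_j\mid O_0=1]=\frac{1-\tau_+}\tau\,r^{j-1}\quad(j\ge1).$$
Since $\tau^{-2}\sum_j\mathbb E[O_0O_j]\lambda^{|j|}=\kappa(k)$, the long-run variance is
$$\sum_{j\in\mathbb Z}\mathbb E[a_0a_j]\lambda^{|j|}=\kappa(k)+\frac{1-\tau_+}{\tau\tau_+\lambda^2}-\frac{2(1-\tau_+)}{\tau(1-r\lambda)}=\kappa^*(k).$$
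Terms of different degree are uncorrelated at all lags. In the Poisson case, the linearizations of $I^{\rm Poi}$ and $I_{\rm Skew}$ are $\sqrt2f_2$ and $\sqrt8\mu^{-1}f_2+\sqrt6\mu^{-3/2}f_3$. In the binomial case, that of $I^{\rm Bin}$ is $\sqrt{2(1-1/n)}\,f_2$. ∎

### A.4 Proof of Theorem 5.1

#### A.4.1 Upper bound

Let $L$ denote a power of $\log T$ that may change from line to line. Choose $x_T=O(\log T)$ with $\mathbb P(X_0>x_T)\le T^{-2}$. With probability tending to one, no count in the record exceeds $x_T$.

The relative frequency of a cell with probability $f$ has variance at most
$$\frac CT\sum_{j\ge0}\min(f,e^{-cj})\le\frac{C(f+1/T)\log T}T .$$
There are $O(\log^3T)$ cells with entries up to $x_T$. By Chebyshev's inequality, with probability tending to one, all their frequencies are within $L\sqrt{(f+1/T)/T}$ of their means. We work on this event.

Write $\Delta_w=Fw-\chi$ and $\hat\Delta_w=\hat Fw-\hat\chi$, and note that $F(y,x)\le\chi(y)$. For all $y\in[0,x_T]^2$ and all $w$ allowed in (5.1),
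$$|\hat\Delta_w(y)-\Delta_w(y)|^2\le\frac{L\,(\chi(y)+1/T)}T,\qquad \frac1L\le\frac{\hat\chi(y)+1/T}{\chi(y)+1/T}\le L .$$
For large $T$, the function $w_0$ is allowed, and $\Delta_{w_0}=0$. So the minimum in (5.1) is at most $L/T$, which implies
$$\sum_{y\in[0,x_T]^2}\frac{\Delta_{\tilde w}(y)^2}{\chi(y)+1/T}\le\frac LT .$$
Since $|\Delta_{\tilde w}|\le\chi\log T$, the cells with $\chi(y)<1/T$ or $y\notin[0,x_T]^2$ contribute at most $L/T$ to $\sum_y\Delta_{\tilde w}(y)^2/\chi(y)$. Hence this whole sum is at most $L/T$.

Put $\delta=\tilde w/w_0-1$, so that $|\delta|\le\log T$. As $e$ is bounded below, Lemma 3.1 gives $\|\mathbb E[\delta(X_0)\mid Y_0]\|_2\le LT^{-1/2}$. Therefore
$$|\pi\delta|_D\le L\,\Omega_D(T^{-1/2}),\qquad |\mathbb E\delta(X_0)|\le LT^{-1/2}.$$
Finally, $\hat\nu\tilde w$ is within $LT^{-1/2}$ of $k_0\pi(1+\delta)$ in $\ell^1$. Normalizing proves (i).

#### A.4.2 Uniformity

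A chain in $\mathcal M(P)$ has
$$P_u(x,x')=\frac{P(x,x')u(x')}{Pu(x)},\qquad \pi_u\propto\pi\,u\,Pu .\tag{A.6}$$
Its one- and two-dimensional laws are within constant factors of those of $P$. So are the quadratic forms $\mathbb E[(f(X_0)\pm f(X_1))^2]$, $\mathbb E[f(X_0)^2]$ and $\mathrm{Var}[f(X_0)]$. Thus the absolute spectral gap, the mixing rate and the exponential moment are controlled uniformly, and so are all constants in Appendix A.4.1.

The law of $(X_{-1},X_0,X_1)$ under $P_u$ has a density proportional to $u(X_{-1})u(X_1)u(X_0)/Pu(X_0)$ with respect to its law under $P$. Suppose that $\delta'$ is feasible for the modulus of $P_u$ at $\varepsilon$, and put $\delta=\delta'u/Pu$. Then $|\delta|\le3$, and $\|\mathbb E[\delta(X_0)\mid Y_0]\|_2\le C\varepsilon$ under $P$. Moreover, $|\pi_u\delta'|_D\le C|\pi\delta|_D$. So the modulus of $P_u$ is at most $C\,\Omega_D$.

#### A.4.3 Lower bound

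We may take $M_t\equiv1$, because applying $(M_t)$ is a randomization that does not depend on the model. Put $\tau_0=(1+p_0)/2$ and $\gamma=1-\tau_0$. Let $\delta_0$ be feasible for $\Omega_D(T^{-1/2})$. For a small constant $c_0$, set
$$\delta=c_0\delta_0,\qquad \varepsilon=c_0T^{-1/2},\qquad u=1+\delta .$$
We compare the chain $P$ with $p\equiv\tau_0$, and the chain $P_u$ with $p=\tau_0/u$. Both models belong to $\mathcal M(P)$ if $c_0$ is small. Expectations below refer to the first model. By the tower property, $\|P\delta\|_2\le\varepsilon$ and $|\mathbb E\delta(X_0)|\le\varepsilon$.

Reveal $X_0$, and divide the subsequent record into cycles, each consisting of $k\ge0$ missing counts followed by a recorded one. In the first model, a cycle starting from $x$ has $k$ missing counts and ends at $x'$ with probability $\tau_0\gamma^kP^{k+1}(x,x')$. By (A.6), the second model multiplies this probability by
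$$\Lambda_k(x,x')=\mathbb E\Big[\prod_{i=1}^k\Big(1+\frac{\delta(X_i)}\gamma\Big)\prod_{i=0}^k\frac1{1+P\delta(X_i)}\ \Big|\ X_0=x,\ X_{k+1}=x'\Big].$$
Each factor lies in $[1/z,z]$, where $z\downarrow1$ as $c_0\downarrow0$. Replacing the second product by one changes $\Lambda_k(X_0,X_{k+1})$ by at most $(k+1)z^{2k+1}\varepsilon$ in $L^2$. The first product equals
$$1+\sum_{i=1}^k\frac{\delta(X_i)}\gamma\prod_{j=1}^{i-1}\Big(1+\frac{\delta(X_j)}\gamma\Big).$$
In the $i$th summand, condition first on all counts except $X_i$. By the Markov property, this replaces $\delta(X_i)$ with $\mathbb E[\delta(X_i)\mid X_{i-1},X_{i+1}]$, whose norm is at most $\varepsilon$. Consequently,
$$\|\Lambda_k-1\|_2\le C(k+1)z^{2k+1}\varepsilon,\qquad \Lambda_k\ge z^{-2k-1}.$$
In the first model, every cycle starts from $\pi$. If $\gamma z^6<1$, its expected Kullback–Leibler divergence is therefore at most
$$\sum_{k\ge0}\tau_0\gamma^k\,\mathbb E\big[(\Lambda_k-1)^2/\Lambda_k\big]\le C\varepsilon^2 .$$
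The initial value contributes at most $Cc_0$, and the record is determined by $T+1$ cycles. So the total divergence is at most $C(c_0+c_0^2)\le1/2$ for small $c_0$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, in one of the two models, any estimator errs by at least $\frac12|\pi_u-\pi|_D$ with probability at least $1/4$.

By (A.6), $\pi_u-\pi=\pi\delta+O(\varepsilon)$ in $\ell^1$. A nearly extremal $\delta_0$ thus gives
$$|\pi_u-\pi|_D\ge c_0\big(\tfrac12\Omega_D(T^{-1/2})-CT^{-1/2}\big).$$
Alternatively, take $\delta_0=T^{-1/2}f$, where $f$ is the indicator of a point $x_0\in D$ with $\pi(x_0)>0$. Then
$$\pi_u(x_0)-\pi(x_0)=\varepsilon\,\mathrm{Cov}_\pi[f,f+Pf]+O(\varepsilon^2),$$
and the covariance is positive because of the absolute spectral gap. The better of the two choices gives $|\pi_u-\pi|_D\ge c\,\Omega_D(T^{-1/2})$. ∎

### A.5 Proof of Theorem 6.1

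For $|\delta|\le1$, put
$$m(z)=\sum_x\pi(x)\delta(x)z^x,\qquad d(a,b)=\mathbb E[\delta(X_0)\mid X_{-1}=a,X_1=b],$$
and let $Q(a,b)=\mathbb P(X_{-1}=a,X_1=b)$. Reversibility and the Markov property give
$$\sum_{a,b}d(a,b)Q(a,b)\,u^av^b=G(u)G(v)\,m\big(\varphi(u)\varphi(v)\big).\tag{A.7}$$
Taking $\delta\equiv1$ shows that $E$ is the closure of the set of $(U,V)\geq 0$ with $\mathbb E[U^{X_{-1}}V^{X_1}]<\infty$. On the range $(|u|^2,|v|^2)\in E$, the series in (A.7) converges absolutely, and $|G(u)G(v)|$ is bounded above and away from zero.

From (6.1), $(1-\varphi(s))/(1-q\varphi(s))=\rho(1-s)/(1-qs)$ and $G=\Pi/(\Pi\circ\varphi)$. So $P^2$ has the form (6.1) with $\rho^2$ in place of $\rho$. Its two pgfs are
$$\varphi_2(s)=1-\beta+\beta\,\frac{(1-q_2)s}{1-q_2s},\qquad G_2(s)=\Big(\frac{1-q_2}{1-q_2s}\Big)^N,$$
where $q_2=q(1-\rho^2)/(1-q\rho^2)$ and $1-\beta=q_2/q$. Conditioning on $X_{-1}$ gives a second description of $E$:
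$$E\text{ is the closure of }\{(U,V)\ge0:\ V<1/q_2,\ U\varphi_2(V)<1/q\}.\tag{A.8}$$

**Lemma A.2.** *For all $a,b\in\mathbb N_0$, there is $(U,V)\in E$ with $Q(a,b)\,U^aV^b\ge c\,(1+a+b)^{-4}$.*

**Proof:** For $0\le V<1/q_2$, put $U=1/(q\varphi_2(V))$. Then $(U,V)\in E$ by (A.8). Note that $\pi(a)q^{-a}\ge c/(1+a)$. If $b=0$, take $V=0$. The case $a=0$ follows by symmetry.

Let $a,b\ge1$, and condition on the number $j$ of the $a$ individuals that have descendants after two steps. For each $j\le\min(a,b)$,
$$Q(a,b)\ge\pi(a)\binom aj\beta^j(1-\beta)^{a-j}\,\frac{\Gamma(b+N)}{\Gamma(j+N)\,(b-j)!}\,(1-q_2)^{j+N}q_2^{\,b-j}.$$
The fraction is at least $c\binom bj/(1+b)$. Put $y_1=1-(1-\beta)/\varphi_2(V)$ and $y_2=1-q_2V$. Collecting terms yields
$$Q(a,b)U^aV^b\ge\frac{c}{(1+a)(1+b)}\ \mathbb P\big(\mathrm{Bin}(a,y_1)=j\big)\ \mathbb P\big(\mathrm{Bin}(b,y_2)=j\big).$$
As $V$ runs from $0$ to $1/q_2$, $y_1$ rises from $0$ to $1$ and $y_2$ falls from $1$ to $0$. Choose $V$ with $ay_1=by_2$, and let $j$ be an integer nearest to this common mean.

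Such an integer is within one of a mode, and the ratio of successive binomial probabilities shows that it has at least half the modal probability. So the last two factors are at least $1/(2a+2)$ and $1/(2b+2)$. ∎

#### A.5.1 Upper bound on the modulus

Let $|\delta|\le1$ and $\|d\|_2\le\varepsilon$. Choose $x_\varepsilon=O(\log(1/\varepsilon))$ with $\mathbb P(X_0>x_\varepsilon)\le\varepsilon^2$, and set $\delta$ to zero above $x_\varepsilon$. This changes $|\pi\delta|_D$ and $\|d\|_2$ by at most $\varepsilon$. Now $m$ is a polynomial of degree at most $x_\varepsilon$, and $|m(z)|\le Cx_\varepsilon^N$ for $|z|\le1/q$.

Fix $t\in(1/2,1)$. For $(U,V)\in E$, Jensen's inequality gives $\varphi(U^t)\varphi(V^t)\le q^{-t}<1/q$. Hence $\mathbb E[U^{tX_{-1}}V^{tX_1}]$ is bounded on $E$. Apply Hölder's inequality to (A.7), with exponents $2t/(2t-1)$ and $2t$. Since $|d|\le1$, we obtain
$$|m|\le C_t\,\varepsilon^{2-1/t}\quad\text{on }K,\text{ and therefore on }\bar K .$$
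The maximum principle for the subharmonic function $\log|m|$ on the ring now gives
$$|m(z)|\le C_t\,x_\varepsilon^N\,\varepsilon^{(2-1/t)\eta(z)},\qquad |z|<1/q .$$
Finally, $|\pi\delta|_{\{0\}}=|m(0)|$ and $|\pi\delta|_{\mathbb N_0}\le(1+x_\varepsilon)\max_{|z|=1}|m(z)|$. Letting $t\uparrow1$ proves both upper bounds.

#### A.5.2 Lower bound on the modulus

For $D=\{0\}$, let $z_0=0$. For $D=\mathbb N_0$, let $z_0$ minimize $\eta$ on the unit circle. In both cases, $|\pi\delta|_D\ge|m(z_0)|$. If $\eta(z_0)=1$, the bound $\Omega_D(\varepsilon)\ge\pi(D)\varepsilon$ suffices. Otherwise, fix $0<\alpha<1-\eta(z_0)$.

We use Faber's classical construction. By Schwarz reflection, $\Phi$ extends across $|z|=1/q$. Choose $R>1/q$ within this extension such that $|\Phi|\le r_0^{-\alpha}$ on $|z|=R$, and define
$$m_k(z)=\frac{c_1r_0^{\alpha k}}{2\pi i}\oint_{|\zeta|=R}\frac{\Phi(\zeta)^k}{\zeta-z}\,d\zeta,\qquad k\in\mathbb N .$$
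The $x$th Taylor coefficient of $m_k$ has modulus at most $c_1R^{-x}$, which is at most $\pi(x)$ for small $c_1$. So $m_k$ is the function $m$ belonging to some complex-valued $\delta_k$ with $|\delta_k|\le1$.

Move the contour to the level curve $\{\eta=1-\alpha\}$, which separates $K$ from $z_0$. The residue theorem gives
$$\max_K|m_k|\le Cr_0^k,\qquad |m_k(z_0)|=c_1r_0^{(\eta(z_0)+\alpha)k}+O(r_0^k).$$
Let $d_k$ be the function $d$ belonging to $\delta_k$. By (A.7) and Cauchy's estimate,
$$|d_k(a,b)|\,Q(a,b)\,(U^aV^b)^{1/2}\le Cr_0^k\qquad\text{for all }(U,V)\in E .$$
With Lemma A.2, this yields $d_k(a,b)^2Q(a,b)=O\big(r_0^{2k}(1+a+b)^4\big)$. We sum this bound over $a+b\le C'k$. For the remaining cells, we use $|d_k|\le1$ and the fact that their probability is at most $r_0^{2k}$ if $C'$ is large. Thus $\|d_k\|_2\le Ck^3r_0^k$.

Passing to the real or imaginary part of $\delta_k$ gives, for large $k$,
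$$\Omega_D(Ck^3r_0^k)\ge c\,r_0^{(\eta(z_0)+\alpha)k}.$$
Since $\Omega_D$ is monotone and $\alpha$ is arbitrary, the lower bounds follow.

#### A.5.3 The threshold

By (A.8), both coordinates are at most $1/q_2$ on $E$, and $(1/q_2,0)\in E$. So $0\in K$ if and only if $\varphi$ has a zero in the disc $\{|u|^2\le1/q_2\}$. By (6.1), this means $q_2(1-\rho)^2\le(\rho-q)^2$. That inequality is equivalent to (6.2), because
$$(\rho-q)^2(1-q\rho^2)-q(1-\rho)^2(1-\rho^2)=(1-q)\big[\rho^2(1+q+q^2)-q(1+2\rho^3)\big].$$
If (6.2) fails, the Möbius map $\varphi$ sends this disc to a disc that is symmetric about the real axis, contains $1$, and omits $0$. Such a disc lies in the open right half-plane. Products of two of its points avoid $(-\infty,0]$, so $0\notin\bar K$ and $\eta(0)<1$. ∎
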